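\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\Diff}{\mathrm{Diff}_0(\M)}
\newcommand{\inv}{\mathrm{inv}}
\newcommand{\cl}{\mathrm{cl}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}

\title{The Price of Staying on the Manifold: Sample Complexity of Uniform Learning by ReLU Neural ODEs with Weight Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
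The states of mechanical systems often lie on a compact manifold. Neural ordinary differential equations (ODEs) that leave this manifold invariant are expected to need fewer samples than classical neural ODEs in the ambient space. We show that they can need vastly more. We consider ReLU networks with any number of switches, trained on noiseless samples to near-global optimality of the least squares objective with weight decay. The error is measured uniformly on the support of the data. For bracket generating vector fields on a closed connected manifold of dimension $n\ge2$, we bound the sample complexity of each diffeomorphism isotopic to the identity from above and below in terms of exponentials of its control costs. If the ambient dimension is at least $2n+2$, the classical model needs a number of samples that is polynomial in the derivative and bi-Lipschitz bounds of the target. The invariant model obeys no such bound. To learn the time-$k$ motion of an axisymmetric rigid body on $S^2$ within error $1/2$, it needs $e^{\Theta(k)}$ samples, while the classical model in $\R^3$ needs $k^{O(1)}$. There is also an exponential gap on $SO(3)$, for data on a suitable subdomain and accuracy of order $1/k$. In dimension at least four, no computable function of the bounds on the target controls the sample complexity of the invariant model. This holds on every such manifold for a suitable subdomain, and on some closed four-manifold for fully supported data. In mean square, polynomially many samples suffice for the invariant model, so the test loss need not reveal the failure.
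\end{abstract}

\section{Introduction}

Orientation variables confine the state of a robot or a spacecraft to a manifold such as $S^2$ or $SO(3)$. A learned model can respect this in two ways. It can keep every hidden state on the manifold, or it can compute in the ambient space and project once at the end. The first design searches a smaller set of maps, so one expects it to use data more efficiently. Whether it does matters most when predictions must be accurate at every admissible state.

Neural ODEs \cite{chen} were extended to manifolds in \cite{falorsi,lou}. Elamvazhuthi, Zhang, Oymak and Pasqualetti \cite{source} studied a narrow invariant model with one neuron per control vector field. Using a theorem of Agrachev and Caponigro \cite{ac}, they showed that it approximates every diffeomorphism isotopic to the identity when the fields are bracket generating. Their experiments favored the invariant model, and they left its sample complexity open. The later paper \cite{geometry} proves mean square universality for projected neural ODEs and a homotopy obstruction to uniform approximation. It asks when constraints at intermediate layers are justified by better learning. That extra dimensions remove qualitative obstructions is known from \cite{dupont}. On the quantitative side, Cheng, Li, Lin and Shen \cite{cheng} identify the minimal time for approximation by flows with a sub-Finsler distance. Upper bounds on the risk of Euclidean neural ODEs appear in \cite{marion,alvarez}. To our knowledge, no earlier result bounds the number of samples from below by a control distance, or separates the sample complexities of the two designs on targets that both can approximate.

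In this paper we do both, for ReLU networks of unrestricted depth that nearly minimize the weight decay objective on noiseless data. Theorem~\ref{thm:main} shows that the number of samples needed for uniform accuracy is governed by the exponential of the weight energy needed to approximate the target. Theorem~\ref{thm:classical} shows that in an ambient space of dimension at least $2n+2$ this energy is only logarithmic in the regularity bounds of the target. On the manifold, topology can force it to be much larger. We obtain an exponential gap on $S^2\subset\R^3$ with fully supported data (Theorem~\ref{thm:sphere}) and on $SO(3)\subset\R^9$ with data on a subdomain (Theorem~\ref{thm:braid}). From dimension four on there are examples with no computable bound at all (Theorem~\ref{thm:word}). These lower bounds concern the stated training rule and the uniform error. They are not information-theoretic, and they have no analogue in mean square (Theorem~\ref{thm:l2}).

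The main control-theoretic ingredient is that any bracket generating system can match two $\delta$-separated point clouds with weight energy $O(\log(1/\delta))$. This is a sharp quantitative form of the ensemble controllability studied in \cite{cuchiero,sarychev,ruiz}. Several ideas in the proofs come from elsewhere. Steering points by coordinate shears is used in \cite{ruiz}, and control costs are related to regularized training in \cite{hernandez}. Making a map cheap by conjugating it with a contraction is standard in the study of distortion in groups \cite{calegari}. Winding obstructions on surfaces appear in \cite{freedman,franks}, and in cross-ratio form in \cite{brandenbursky}. The braid in Theorem~\ref{thm:braid} is modeled on \cite{hass}. Deriving uncomputable geometric complexity from undecidability follows \cite{nabutovsky}.

\section{Notation}

Throughout, $\M\subset\R^d$ is a compact connected smooth manifold without boundary, of dimension $n\ge2$. The group of smooth diffeomorphisms isotopic to the identity is $\Diff$. The time-one flow of a vector field $V$ is $e^V$. Balls $B_r(x)$ and Lipschitz constants refer to the Euclidean distance, which on $\M$ is comparable to the geodesic distance. For a vector field on $\M$ we put $\|v\|_{\Lip}=\sup|v|+\Lip(v)$. Derivatives on $\M$ are measured in a fixed finite atlas, and we set $s=d+3$.

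The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the embedded manifold, the control fields, the data distribution and fixed auxiliary choices. They never depend on the target, the accuracy, the sample size or the regularization parameter.

\section{Problem Formulation}

Let $\sigma(t)=\max\{t,0\}$. We compare the two models of \cite{source}. The \emph{classical} model is
\begin{equation}\label{eq:cl}
\dot x=\sum_{i=1}^d a_i(t)\,\sigma\big(w_i(t)^Tx+b_i(t)\big),\qquad x\in\R^d,\quad a_i(t)\in\R^d,
\end{equation}
and the \emph{invariant} model is
\begin{equation}\label{eq:inv}
\dot x=\sum_{i=1}^m a_i(t)\,\sigma\big(w_i(t)^Tx+b_i(t)\big)\,g_i(x),\qquad x\in\M,\quad a_i(t)\in\R.
\end{equation}
In both, $w_i(t)\in\R^d$ and $b_i(t)\in\R$. A \emph{network} is a choice of weights $\Theta=(a_i,w_i,b_i)_i$ that is piecewise constant on $[0,1]$, with any finite number of pieces. Its time-one map is $X_\Theta$, and its \emph{energy} is
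\[
E(\Theta)=\frac12\int_0^1\sum_i\big(|a_i|^2+|w_i|^2+b_i^2\big)\,dt .
\]
The following assumption is in force throughout.

\begin{assumption}\label{asmp}
\begin{enumerate}
\item The fields $g_1,\dots,g_m$ are smooth and tangent to $\M$. They are bracket generating: together with their iterated Lie brackets they span every tangent space.
\item The inputs $x_1,\dots,x_P$ are independent with a common law $\rho$. This law has a bounded density on $\M$ and support $K$, and $\rho(B_r(x))\ge cr^n$ for all $x\in K$ and $0<r\le1$.
\end{enumerate}
\end{assumption}

For example, $\rho$ may be the normalized volume on $\M$ or on a compact domain with Lipschitz boundary. The labels are $\Psi(x_j)$ for an unknown $\Psi\in\Diff$. For $\Lambda\ge2$, we call $\Psi$ \emph{$\Lambda$-regular} if, on the $1/\Lambda$-neighborhood of $K$ in $\M$, its derivatives of orders $1,\dots,s$ are bounded by $\Lambda$ and
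\[
\Lambda^{-1}|x-y|\le|\Psi(x)-\Psi(y)|\le\Lambda|x-y|.
\]

Training uses the continuous-time form of the objective in \cite{source},
\begin{equation}\label{eq:J}
J(\Theta)=\frac1P\sum_{j=1}^P|X_\Theta(x_j)-\Psi(x_j)|^2+\lambda E(\Theta),\qquad\lambda>0 .
\end{equation}
Since a minimizer need not exist, we call $\Theta$ \emph{trained} if $J(\Theta)\le\inf J+\lambda$. The \emph{sample complexity} $P(\Psi,\epsilon)$ is the least $P\ge3$ such that, for some $\lambda>0$, with probability at least $1/2$ every trained network satisfies
\[
\sup_{x\in K}|X_\Theta(x)-\Psi(x)|\le\epsilon .
\]
Superscripts $\inv$ and $\cl$ indicate the model. Projecting a classical output to a nearest point of $\M$ at most doubles its error. Upper bounds for the classical model therefore also give predictors with values in $\M$.

\begin{problem}
Determine how $P^{\inv}(\Psi,\epsilon)$ depends on $\Psi$. Is it smaller than $P^{\cl}(\Psi,\epsilon)$, or at least comparable to it?
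\end{problem}

The answer involves the \emph{control costs} of a continuous map $\Phi$ on a compact set $S$. For either model, they are
\[
\Cost_\epsilon(\Phi;S)=\inf\Big\{E(\Theta):\sup_S|X_\Theta-\Phi|\le\epsilon\Big\},\qquad
\Cost(\Phi;S)=\sup_{\epsilon>0}\Cost_\epsilon(\Phi;S).
\]
We omit $S$ when $S=K$. The \emph{cost} $\Cost$ is a version of the minimal time of \cite{cheng}.

\section{Analysis}

We first record two elementary properties of the energy.

\begin{lemma}\label{lem:basic}
The following hold for both models.
\begin{enumerate}[(a)]
\item The maps $X_\Theta$ and $X_\Theta^{-1}$ are $e^{CE(\Theta)}$-Lipschitz. Hence a map $\Phi$ of finite cost is $e^{C\Cost(\Phi;S)}$-bi-Lipschitz on $S$. The velocity field $v_t$ of \eqref{eq:inv} satisfies $\int_0^1\|v_t\|_{\Lip}\,dt\le CE(\Theta)$.
\item For maps of finite cost, $\Cost(\Phi_2\circ\Phi_1;S)\le\Cost(\Phi_1;S)+\Cost(\Phi_2;\Phi_1(S))$ and $\Cost(\Phi^{-1};\Phi(S))=\Cost(\Phi;S)$.
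\end{enumerate}
\end{lemma}

\begin{proof}
The $i$th term of the velocity has Lipschitz constant at most
\[
C|a_i|\,|(w_i,b_i)|\le C(|a_i|^2+|w_i|^2+b_i^2).
\]
On $\M$ its supremum obeys the same bound. Gronwall's inequality, forward and backward in time, gives (a).

Run a network in half the time with all weights multiplied by $\sqrt2$. Since $\sigma$ is homogeneous, neither its final map nor its energy changes. So networks can be composed, and their energies add. Reversing time and the signs of the $a_i$ inverts a network at equal energy. By the Lipschitz bounds in (a), both operations pass to uniform limits of bounded energy.
\end{proof}

The main theorem rests on two comparisons. A trained network has essentially no more energy than the target costs, so it is Lipschitz and generalizes once the samples are dense enough. It also has essentially no more energy than any other map that fits the samples. Proposition~\ref{prop:ensemble} in the appendix provides such a map at a cost logarithmic in $P$. Weight decay therefore prefers memorizing the data to learning the target until $\log P$ is comparable to the cost of the target.

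\begin{theorem}\label{thm:main}
Let $\Psi\in\Diff$ be $\Lambda$-regular and let $P\ge3$. Then $\Cost^{\inv}(\Psi)<\infty$, and each of the following holds with probability at least $1-1/P$.
\begin{enumerate}[(a)]
\item For either model, if $\Cost(\Psi)<\infty$ and $\lambda\le P^{-2}$, every trained network satisfies
\[
\sup_K|X_\Theta-\Psi|\le Ce^{C\Cost(\Psi)}\Big(\frac{\log P}{P}\Big)^{1/n}.
\]
\item For all $\lambda>0$ simultaneously, every trained invariant network has $E(\Theta)\le C\log(P\Lambda)$.
\end{enumerate}
Consequently, for $0<\epsilon\le1/2$,
\begin{equation}\label{eq:law}
\Lambda^{-1}\exp\big(c\,\Cost^{\inv}_\epsilon(\Psi)\big)\;\le\;P^{\inv}(\Psi,\epsilon)\;\le\;C\exp\big(C\,\Cost^{\inv}(\Psi)\big)\,\epsilon^{-n}\log(1/\epsilon).
\end{equation}
The upper bound also holds with $\cl$ in place of $\inv$.
\end{theorem}

\begin{proof}
Finiteness of the cost is part of Lemma~\ref{lem:flow}.

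(a) Networks converging to $\Psi$ show that $\inf J\le\lambda\Cost(\Psi)$. A trained network therefore satisfies
\[
E(\Theta)\le\Cost(\Psi)+1,\qquad |X_\Theta(x_j)-\Psi(x_j)|^2\le P\lambda(\Cost(\Psi)+1)\le\frac{\Cost(\Psi)+1}{P}.
\]
By Lemma~\ref{lem:basic}, $X_\Theta-\Psi$ is $Ce^{C\Cost(\Psi)}$-Lipschitz on $K$. For $r\le1$, cover $K$ by $Cr^{-n}$ balls of radius $r$ centered in $K$. The probability that one of them contains no sample is at most $Cr^{-n}e^{-cPr^n}$. So with probability at least $1-1/P$, every point of $K$ is within $C(\log P/P)^{1/n}$ of a sample. Since $P^{-1/2}\le P^{-1/n}$, the bound follows.

(b) The probability that two samples are within distance $\delta$ is at most $CP^2\delta^n$. This is at most $1/P$ for $\delta=cP^{-2}$. Outside this event, both the inputs and the labels are $\delta/\Lambda$-separated. Proposition~\ref{prop:ensemble} gives a map of cost at most $C\log(P\Lambda)$ that fits all samples exactly. Hence $\inf J\le\lambda C\log(P\Lambda)$ for every $\lambda$. Now use $\lambda E(\Theta)\le\inf J+\lambda$.

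The upper bound in \eqref{eq:law} follows from (a). For the lower bound, take $P=P^{\inv}(\Psi,\epsilon)$. The event in its definition has probability at least $1/2$, and the event in (b) has probability at least $2/3$. So some network has error at most $\epsilon$ and energy at most $C\log(P\Lambda)$. That is, $\Cost^{\inv}_\epsilon(\Psi)\le C\log(P\Lambda)$.
\end{proof}

The exponent of $\epsilon$ in \eqref{eq:law} is the intrinsic dimension for both models. The models differ in the cost. With enough ambient room, the classical cost is always small.

\begin{theorem}\label{thm:classical}
Suppose $d\ge2n+2$. For every $\Lambda$-regular $\Psi\in\Diff$ and $0<\epsilon\le1/2$,
\[
P^{\cl}(\Psi,\epsilon)\le\Lambda^{C}\epsilon^{-n}\log(1/\epsilon).
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:ambient} gives $\Cost^{\cl}(\Psi)\le C\log\Lambda$. Apply Theorem~\ref{thm:main}.
\end{proof}

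The condition on $d$ holds for $SO(3)\subset\R^9$, and for any manifold after appending zero coordinates. The invariant model has a polynomial guarantee when the error is averaged.

\begin{theorem}\label{thm:l2}
Let $\Psi\in\Diff$ be $\Lambda$-regular, $0<\epsilon\le1/2$, $\lambda=c\epsilon^2/\Lambda$ and $P\ge(\Lambda/\epsilon)^C$. With probability at least $3/4$, every trained invariant network satisfies $\int|X_\Theta-\Psi|^2d\rho\le\epsilon$.
\end{theorem}

\begin{proof}
Let $\Phi$ be given by Proposition~\ref{prop:l2} with $\eta=\lambda$. By Markov's inequality, its empirical loss is at most $C\lambda$ with probability at least $7/8$. Then $\inf J\le C\lambda\log(1/\lambda)$. So a trained network has empirical loss at most $C\lambda\log(1/\lambda)$ and energy at most $C\log(1/\lambda)$. In particular, $|X_\Theta-\Psi|^2$ is $\lambda^{-C}$-Lipschitz on $K$, and it is bounded by $C$.

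Partition $K$ into at most $Cr^{-n}$ cells of diameter at most $r=P^{-1/(n+2)}$. The absolute differences between the empirical and true masses of the cells have expected sum at most $C(r^{-n}/P)^{1/2}=Cr$. After enlarging $C$, this sum is at most $Cr$ with probability at least $7/8$. On both events,
\[
\int|X_\Theta-\Psi|^2d\rho\le C\lambda\log(1/\lambda)+\lambda^{-C}r\le\epsilon.\qedhere
\]
\end{proof}

\section{Separation Results}

We now exhibit regular targets whose invariant cost is large. The first two examples include the model manifolds of \cite{source}. All results hold for every choice of control fields satisfying Assumption~\ref{asmp}. In each example, $\rho$ is the normalized volume on $K$.

\medskip\noindent\textbf{Example 1: A rigid body on the sphere.}
Let $K=\M=S^2\subset\R^3$, and let $R_\theta$ be the rotation by $\theta$ about $e_3$. Put
\[
T_k(x)=R_{kx_3}\,x .
\]
This is the time-$k$ map of $\dot x=x_3\,e_3\times x$. Up to a rescaling of time, this equation describes the angular momentum of a free axisymmetric rigid body. The map $T_k$ is $Ck^s$-regular. If $g_1(x)=e_3\times x$, as in \cite{source}, then $T_k$ is exactly an invariant network with one switch, because $x_3=\sigma(x_3)-\sigma(-x_3)$.

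\begin{theorem}\label{thm:sphere}
For all integers $k\ge2$ and $0<\epsilon\le1/2$,
\[
ce^{ck}\le P^{\inv}(T_k,1/2)\le e^{Ck},\qquad P^{\cl}(T_k,\epsilon)\le k^C\epsilon^{-2}\log(1/\epsilon).
\]
The classical model here acts in $\R^3$, with no added coordinates.
\end{theorem}

\begin{proof}
Since $T_k=T_1^k$, we have $\Cost^{\inv}(T_k)\le Ck$. By Theorem~\ref{thm:main}, it remains to prove that $\Cost^{\inv}_{1/2}(T_k)\ge ck-C$ and $\Cost^{\cl}(T_k)\le C\log k$. Identify $S^2$ with the Riemann sphere by $z=(x_1+ix_2)/(1-x_3)$.

\emph{The invariant cost.} Let $Y_t$, $0\le t\le1$, be the flow of an invariant network with $|Y_1-T_k|\le1/2$. For $1\le t\le2$, move $Y_1(x)$ to $Y_2(x)=T_k(x)$ at constant speed along the shortest geodesic. This geodesic has length at most $2\arcsin(1/4)<\pi/6$.

Let $\gamma(u)=(\sqrt{1-u^2},0,u)$ for $|u|\le1/2$. Let $z_1,\dots,z_4$ be the images under $Y_t$ of $e_3$, $-e_3$, $\gamma(u)$ and $\gamma(-1/2)$. Consider their cross-ratio
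\[
\kappa(t,u)=\frac{(z_3-z_2)(z_4-z_1)}{(z_3-z_1)(z_4-z_2)} .
\]
For $t\le1$, the sets $\{z_1,z_2\}$ and $\{z_3,z_4\}$ are disjoint because $Y_t$ is injective. For $t\ge1$, their geodesic distance is at least $\pi/3-4\arcsin(1/4)>0$. So $\kappa$ is a continuous map from a rectangle to $\mathbb C\setminus\{0\}$. It has a continuous argument that vanishes on the sides $t=0$ and $u=-1/2$. On the side $t=2$ this argument equals $k(u+1/2)$. Therefore
\[
k\le\int_0^2\Big|\frac{\partial_t\kappa}{\kappa}(t,1/2)\Big|\,dt .
\]
The interval $[1,2]$ contributes at most $C$, by the separation just noted.

At any time $t\le1$, some point of the sphere is at distance at least $c$ from all four points. Rotate it to $e_3$, which does not change cross-ratios. In the resulting coordinate the four points are bounded, and $|\dot z_i-\dot z_j|\le C\|v_t\|_{\Lip}|z_i-z_j|$. Thus $|\partial_t\kappa/\kappa|\le C\|v_t\|_{\Lip}$. Lemma~\ref{lem:basic} now gives $k\le CE(\Theta)+C$.

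\emph{The classical cost.} The construction is an algebraic form of Dirac's belt trick. The group $SL_2(\mathbb C)$ acts on $S^2$ by M\"obius maps. Extend the action to the shell $1\le|y|\le3$ by $G\cdot y=|y|\,\big(G\cdot(y/|y|)\big)$. Then $\diag(e^{i\theta/2},e^{-i\theta/2})$ acts as $R_\theta$.

The translation $y=x+2e_3$ has bounded cost, commutes with $R_\theta$, and carries $S^2$ into the shell with $|y|^2=5+4x_3$. It therefore suffices to bound the cost on the shell of
\[
y\mapsto\diag(\omega,\omega^{-1})\cdot y,\qquad\omega=\omega(|y|)=\exp\big(ik(|y|^2-5)/8\big).
\]
We use Whitehead's identity
\[
\begin{pmatrix}\omega&0\\0&\omega^{-1}\end{pmatrix}=
\begin{pmatrix}1&\omega\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\-\omega^{-1}&1\end{pmatrix}
\begin{pmatrix}1&\omega\\0&1\end{pmatrix}
\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
Every factor preserves $|y|$, so this is also a factorization of maps of the shell. The last factor is a fixed rotation. Put $D_t=\diag(e^{t/2},e^{-t/2})$ with $t=s\log k$. Then
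\[
\begin{pmatrix}1&\omega\\0&1\end{pmatrix}=D_t\begin{pmatrix}1&k^{-s}\omega\\0&1\end{pmatrix}D_{-t}.
\]
The maps $D_{\pm t}$ are the time-$(\pm t)$ flows of a fixed smooth field. The middle map is the time-one flow of $k^{-s}\big((\operatorname{Re}\omega)V_1+(\operatorname{Im}\omega)V_2\big)$, where $V_1,V_2$ are the fixed smooth fields that generate real and imaginary translations of $z$. This field is bounded in $C^s$, uniformly in $k$. After a fixed radial cutoff outside the shell, Lemma~\ref{lem:flow}(a) bounds the cost of the product by $C\log k$. The lower triangular factor is treated in the same way, with $D_t$ and $D_{-t}$ exchanged.
\end{proof}

\medskip\noindent\textbf{Example 2: Stirring on the rotation group.}
The next result applies to $SO(3)$ and to every other manifold of dimension at least three.

\begin{theorem}\label{thm:braid}
Let $n\ge3$. There are a compact domain $K\subset\M$, a number $\epsilon_0>0$ and $Ck^s$-regular targets $\Psi_k\in\Diff$, $k\ge2$, such that
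\[
P^{\inv}(\Psi_k,\epsilon_0/k)\ge ce^{ck}.
\]
If $d\ge2n+2$, then $P^{\cl}(\Psi_k,\epsilon_0/k)\le k^C$.
\end{theorem}

Here and in the next example we use the following observation. Let $\Omega^+$ be a neighborhood of a compact set $\Omega\subset\M$. There is $\eta>0$ such that every homeomorphism $H$ of $\M$ satisfies
\begin{equation}\label{eq:trap}
\sup_{p\notin\Omega}|H(p)-p|\le\eta\quad\Longrightarrow\quad H(\Omega)\subset\Omega^+ .
\end{equation}
Indeed, each $q\notin\Omega^+$ is the center of a coordinate ball of fixed radius that misses $\Omega$. By Brouwer's theorem, the image of this ball contains $q$. Since $H$ is injective, $q\notin H(\Omega)$.

\begin{proof}[Proof of Theorem~\ref{thm:braid}]
\emph{The targets.} Let $D\subset\R^2$ be a closed disc, let $F$ be $D$ with three round holes, and let $\mathbb B$ be the closed unit ball of $\R^{n-2}$. In a chart containing $D\times\mathbb B$, set $\Omega=F\times\mathbb B$ and $K=\M\setminus\intr\Omega$.

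Take simple closed curves $\alpha,\alpha'\subset\intr F$ that meet twice and enclose the first two and the last two holes, respectively. Let $\phi$ be a Dehn twist about $\alpha$ composed with an inverse Dehn twist about $\alpha'$, supported in $\intr F$. Essential simple closed curves on the four-holed sphere $F$ correspond to primitive vectors of $\mathbb Z^2$ up to sign. Their intersection number is twice the absolute value of the determinant, and $\phi$ acts by a matrix of trace $\pm6$ in $SL_2(\mathbb Z)$; see \cite[Section 2.2.5]{farb}. So $\phi^{-k}(\alpha)$ and $\alpha$ have intersection number at least $ce^{ck}$. By the coarea formula, a loop of length $\ell$ meets some parallel copy of $\alpha$ at most $C\ell$ times. Hence
\begin{equation}\label{eq:long}
\text{every loop in $F$ freely homotopic to $\phi^{-k}(\alpha)$ has length at least $ce^{ck}$.}
\end{equation}

In the full disc $D$, each twist is undone by rotating the disc that its curve bounds. So there is an isotopy $\phi_t$ from the identity to $\phi$, supported in $\intr D$ and stationary near $t=0$ and $t=1$. Extend it by $\phi_{t+1}=\phi_t\circ\phi$. Choose $\tau\in C_c^\infty(\intr\mathbb B;[0,1])$ with $\tau(0)=1$, and define
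\[
\Psi_k(x,z)=(\phi_{k\tau(z)}(x),z),
\]
extended by the identity. Letting $k$ decrease to $0$ shows that $\Psi_k\in\Diff$.

For $x\notin\supp\phi$, the point $\phi_t(x)$ is periodic in $t$. So outside the compact set $\supp\phi\times\supp\tau\subset\intr\Omega$, the derivatives of $\Psi_k$ up to order $s$ are $O(k^s)$, and $\|(D\Psi_k)^{-1}\|\le Ck$. It follows that
\begin{equation}\label{eq:colip}
|\Psi_k(p)-\Psi_k(q)|\ge\frac ck\,|p-q|\qquad\text{for $p$ in a fixed neighborhood of $K$ and all $q\in\M$.}
\end{equation}
To see this, pull back a shortest path from $\Psi_k(p)$ to $\Psi_k(q)$. An initial part of the preimage, of length at least $c|p-q|$, avoids that compact set. Thus $\Psi_k$ is $Ck^s$-regular, and Theorem~\ref{thm:classical} gives the classical bound.

\emph{The invariant cost.} Suppose $|X_\Theta-\Psi_k|\le\epsilon_0/k$ on $K$, and put $H=\Psi_k^{-1}\circ X_\Theta$. By \eqref{eq:colip}, $H$ moves the points of $K$ by at most $C\epsilon_0$. Fix a neighborhood $\Omega^+$ that deformation retracts onto $\Omega$. For small $\epsilon_0$, \eqref{eq:trap} gives $H(\Omega)\subset\Omega^+$. For $z_0\in\partial\mathbb B$, the set $\Omega$ deformation retracts onto $F\times\{z_0\}\subset K$, where $H$ is close to the identity. Hence $H:\Omega\to\Omega^+$ is homotopic to the inclusion.

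The loop $\beta=X_\Theta^{-1}(\alpha\times\{0\})$ has length at most $Ce^{CE(\Theta)}$. Its image is $H(\beta)=\phi^{-k}(\alpha)\times\{0\}$. This lies in $(\alpha\cup\supp\phi)\times\{0\}$, a fixed compact subset of $\intr\Omega$. So for small $\epsilon_0$, the loop $\beta$ misses $K$ and lies in $\Omega$. It is therefore freely homotopic to $H(\beta)$ in $\Omega^+$, and hence in $\Omega$. Projecting to $F$ and using \eqref{eq:long} gives $E(\Theta)\ge ck-C$. Now apply \eqref{eq:law}.
\end{proof}

\medskip\noindent\textbf{Example 3: Dimension four and above.}
Call a pair $(\M,K)$ \emph{intractable} if, for some $\epsilon_0>0$, no computable function $f:\mathbb N\to\mathbb N$ satisfies
\[
P^{\inv}(\Psi,\epsilon_0)\le f(\Lambda)\qquad\text{for all integers $\Lambda\ge2$ and all $\Lambda$-regular $\Psi\in\Diff$.}
\]
When $d\ge2n+2$, Theorem~\ref{thm:classical} gives such a bound for $P^{\cl}$ with $f$ a polynomial.

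\begin{theorem}\label{thm:word}
\begin{enumerate}[(a)]
\item Every $\M$ of dimension $n\ge4$ contains a compact, possibly disconnected, domain $K$ with smooth boundary such that $(\M,K)$ is intractable.
\item There is a closed connected four-manifold $\M$ such that $(\M,\M)$ is intractable for every embedding.
\end{enumerate}
\end{theorem}

\begin{proof}
By the Novikov--Boone theorem, there is a finitely presented group $G$ with unsolvable word problem. Let $Y$ be a compact manifold with $\pi_1(Y)=G$, and fix finitely many Lipschitz loops that generate $G$. Suppose the loop spelled by a word of length $k$ bounds an $L$-Lipschitz disc. Cutting the disc into cells with small images and applying simplicial approximation writes the word as a product of at most $C(L+k)^2$ conjugates of relators. A computable bound on this number would solve the word problem; see \cite{bridson} for these facts. Therefore
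\begin{equation}\label{eq:dehn}
\begin{gathered}
\text{there is no computable $L(k)$ such that every trivial word of length $k$}\\
\text{bounds an $L(k)$-Lipschitz disc in $Y$.}
\end{gathered}
\end{equation}
In both parts we attach to each trivial word $\mathsf w$ of length $k$ a $C^k$-regular target $\Psi_{\mathsf w}\in\Diff$. We then show that any invariant network within $\epsilon_0$ of $\Psi_{\mathsf w}$ on $K$ yields a disc for $\mathsf w$ with Lipschitz constant at most $C^k+Ce^{CE(\Theta)}$. If $f$ existed, \eqref{eq:law} would bound $\Cost^{\inv}_{\epsilon_0}(\Psi_{\mathsf w})$ by a computable function of $k$. This would contradict \eqref{eq:dehn}.

(a) Every finite two-dimensional complex is homotopy equivalent to a polyhedron in $\R^4$ (a theorem of Stallings; see \cite{dranishnikov}). A regular neighborhood therefore gives a compact smooth domain $\Omega_0$, inside a chart of $\M$, with $\pi_1(\Omega_0)=G$. Thicken a generating wedge of circles to a copy of $F\times\mathbb B$ in $\intr\Omega_0$. Here $F$ is now a planar disc with several holes, with $0\in\intr F$.

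Choose smooth generating loops $\gamma_i$ in $\intr F$, based at $0$ and stationary near their endpoints. Choose a small closed disc $D_0$ about $0$ with $D_0+\gamma_i(t)\subset\intr F$ for all $i$ and $t$. Let $A\subset\intr\mathbb B$ be a thin closed tube around the circle of radius $1/2$ in the first two coordinates, and let $\theta(z)$ be the angle along it. The core $\alpha$ of the tube $V=D_0\times A$ bounds a flat disc $\Delta\subset\{0\}\times\mathbb B$.

Let $\gamma_{\mathsf w}:S^1\to F$ traverse the letters of $\mathsf w$ in equal times. Identifying $\R^2$ with $\mathbb C$, define two orientation-preserving embeddings of $V$ by
\[
\iota_j(x,z)=\big(e^{ij\theta(z)}x+\gamma_{\mathsf w}(\theta(z)),\,z\big),\qquad j=0,1.
\]
They are $Ck$-bi-Lipschitz, their $C^s$ norms are $O(k^s)$, and their images lie in $F\times\mathbb B$.

Since $\mathsf w$ is trivial, the circle $\iota_j(\alpha)$ is homotopic to $\alpha$ in $\intr\Omega_0$. Since $n\ge4$, the two circles are isotopic. By uniqueness of tubular neighborhoods, two orientation-preserving embeddings of $V$ that agree on the core differ, up to isotopy, by an element of $\pi_1(SO(n-1))=\mathbb Z/2$. The maps $\iota_0$ and $\iota_1$ differ by its generator. By isotopy extension \cite{hirsch}, one of them is therefore the restriction of some $\Psi_{\mathsf w}\in\Diff$ supported in $\intr\Omega_0$.

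Let $\Omega$ be $\Omega_0$ with a collar attached, let $V'\subset\intr V$ be a thinner smooth tube around $\alpha$, and put $K=(\M\setminus\intr\Omega)\cup V'$. Then $\Psi_{\mathsf w}$ is $Ck^s$-regular. Let $Y$ be $\Omega$ with a further collar attached.

Suppose $|X_\Theta-\Psi_{\mathsf w}|\le\epsilon_0$ on $K$, with $\epsilon_0$ small. By \eqref{eq:trap}, the disc $X_\Theta(\Delta)$ lies in $Y$. Join its boundary to $\Psi_{\mathsf w}(\alpha)$ by short geodesics, and then shrink the $z$ coordinate to $0$. The result is a disc in $Y$ that bounds $\gamma_{\mathsf w}\times\{0\}$ and has Lipschitz constant at most $C(k+e^{CE(\Theta)})$.

(b) Let $Y$ be a closed oriented four-manifold with $\pi_1(Y)=G$. Remove two disjoint balls and glue the boundary spheres to obtain $\M=Y\#(S^1\times S^3)$. Then $\pi_1(\M)=G*\langle\mathsf t\rangle$, where $\mathsf t$ is a loop in the second summand, based near the first ball.

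Drag the second ball around a loop in the complement of the first, so that it returns to its initial position pointwise. The final map of this isotopy descends to a diffeomorphism of $\M$, called a slide. By the fibration theorem for spaces of embeddings \cite{palais}, the isotopy class of the slide depends multiplicatively on the homotopy class of the loop in the oriented frame bundle. The fundamental group of that bundle surjects onto $G$ with kernel of order at most two. A slide acts on $\pi_1(\M)$ by fixing $G$ and sending $\mathsf t$ to $\mathsf tg$, where $g$ is the class of the loop with a suitable orientation.

For each letter $a$, fix a slide $\psi_a$ with $g=a$. Also fix a slide $\psi_*$ for a generator of the kernel. If $\mathsf w=a_1\cdots a_k$ is trivial, then either $\psi_{a_1}\circ\dots\circ\psi_{a_k}$ or its composition with $\psi_*$ lies in $\Diff$. Call this map $\Psi_{\mathsf w}$. It is a composition of at most $k+1$ diffeomorphisms from a finite set, so it is $C^k$-regular on all of $\M$.

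Represent the generators and $\mathsf t$ by an embedded wedge of circles. By homotopy extension, each $\psi_a$ is Lipschitz homotopic to a map that fixes the loops generating $G$ pointwise and sends $\mathsf t$ to the concatenation $\mathsf ta$. Likewise, $\psi_*$ is Lipschitz homotopic to a map that fixes the wedge. Running these homotopies simultaneously gives a $C^k$-Lipschitz homotopy from $\Psi_{\mathsf w}(\mathsf t)$ to the loop $\mathsf{tw}$.

Suppose $|X_\Theta-\Psi_{\mathsf w}|\le\epsilon_0$ on $\M$, with $\epsilon_0$ small. The flow of the network joins $\mathsf t$ to $X_\Theta(\mathsf t)$. By Lemma~\ref{lem:basic}, this homotopy is $Ce^{CE(\Theta)}$-Lipschitz after a reparametrization of time. Short geodesics join $X_\Theta(\mathsf t)$ to $\Psi_{\mathsf w}(\mathsf t)$. Concatenate the three homotopies and apply a fixed Lipschitz map $\M\to Y$ that collapses the second summand. The loop $\mathsf t$ becomes a point, and we obtain the required disc for $\mathsf w$.
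\end{proof}

\medskip\noindent\textbf{Discussion.}
Consider Example~1 with $k$ large and $(k/\epsilon)^C\le P\le e^{ck}$, and take $\lambda$ as in Theorem~\ref{thm:l2}. With probability at least $3/4-1/P$, every trained invariant network has mean square error at most $\epsilon$ and uniform error greater than $1/2$. By Theorem~\ref{thm:main}(b), tuning $\lambda$ after seeing the data does not repair the uniform error. This is consistent with the experiments of \cite{source}, which use a sigmoid, few layers and a mean square test loss. Our lower bounds use enough depth to memorize the sample, and they do not apply when the number of layers is capped at a small value.

\section{Conclusion}

For ReLU neural ODEs of unrestricted depth, trained to near-optimality with weight decay, the number of noiseless samples needed for uniform accuracy is governed by the exponential of a control cost. In an ambient space of dimension at least $2n+2$, this cost is logarithmic in the regularity bounds of the target. A flow confined to the manifold must also pay for winding, braiding and filling loops, and the resulting sample complexity can be exponential or exceed every computable bound. We do not know whether there is a superpolynomial gap on $SO(3)$ for fully supported data. Other activations, noisy labels and the networks actually found by gradient descent also remain to be studied.

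\appendix
\section{Supplementary results}

In this appendix, the invariant cost of a diffeomorphism is measured on all of $\M$. We use Lemma~\ref{lem:basic}(b) without further mention. The first lemma combines the Fourier argument of \cite{barron,breiman} with fast switching, as in \cite{source}, and keeps track of the energy.

\begin{lemma}\label{lem:flow}
\begin{enumerate}[(a)]
\item If $V\in C_c^\infty(B_R(0);\R^d)$, then $\Cost^{\cl}\big(e^V;\overline{B_R(0)}\big)\le C_R\|V\|_{C^s}$.
\item Every element of $\Diff$ has finite invariant cost. There is an integer $s'$ such that $\Cost^{\inv}(e^V;\M)\le C(1+\|V\|_{C^{s'}})$ for every smooth vector field $V$ on $\M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u\in C_c^\infty(B_R(0))$ and $R'=R+1$. Fourier inversion writes $u$ as a superposition of the functions $\cos(\xi^Tx+\varphi(\xi))$ with weight $|\hat u(\xi)|$. Since $s=d+3$, we have $\int(1+|\xi|)^2|\hat u|\,d\xi\le C_R\|u\|_{C^s}$. For $f\in C^2$ and $|t|\le R'$, Taylor's formula reads
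\[
f(t)=f(-R')\sigma(1)+f'(-R')\sigma(t+R')+\int_{-R'}^{R'}f''(b)\sigma(t-b)\,db .
\]
Apply it to each cosine with $t=\xi^Tx/|\xi|$. By homogeneity of $\sigma$,
\[
u(x)=\int\sigma(w^Tx+b)\,d\mu(w,b)\quad\text{on }B_{R'}(0),\qquad\|\mu\|\le C_R\|u\|_{C^s},
\]
where $\mu$ is a signed measure on the sphere $|(w,b)|=1$. Thus $u$ is a uniform limit on $B_{R'}(0)$ of finite sums $\sum_j\alpha_j\sigma(w_j^Tx+b_j)$ with $|(w_j,b_j)|=1$ and $\sum_j|\alpha_j|\le\|\mu\|$.

Let $g$ be a coordinate vector in the classical model, or one of the $g_i$ in the invariant model. For $|(w,b)|=1$, the time-one flow of $\alpha\sigma(w^Tx+b)g$ is a network of energy $|\alpha|$: give the outer and inner weights the norm $|\alpha|^{1/2}$. The flow of a finite sum of such Lipschitz fields is a uniform limit of Lie--Trotter products, and each product has energy $\sum_j|\alpha_j|$. By Gronwall's inequality, we may then pass to the limit in the finite sums. Applied to the components of $V$, this proves (a). It also shows that $e^{ug_i}$ has finite invariant cost for every $u\in C^\infty(\M)$, since $u$ extends to a compactly supported function on $\R^d$.

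The theorem of Agrachev and Caponigro \cite{ac} states that, for bracket generating fields on a compact connected manifold, every element of $\Diff$ is a finite composition of maps $e^{ug_i}$ with $u\in C^\infty(\M)$. So the cost is finite on $\Diff$.

The sets $\{\Phi:\Cost^{\inv}(\Phi;\M)\le N\}$, $N\in\mathbb N$, are closed under uniform limits in $\Diff$. They cover this group, which is a Baire space in the $C^\infty$ topology. One of them therefore has an interior point $\Phi_0$. Composing with $\Phi_0^{-1}$ shows that the cost is bounded near the identity. The map $V\mapsto e^V$ is continuous in the $C^\infty$ topology, so there are $s'$ and $\eta>0$ such that $e^V$ has cost at most $C$ whenever $\|V\|_{C^{s'}}\le\eta$. For general $V$, write $e^V=(e^{V/j})^j$ with $j=1+\lfloor\|V\|_{C^{s'}}/\eta\rfloor$.
\end{proof}

Fix a Morse function $f$ on $\M$ with exactly one local minimum $p_0$; see \cite[Section 8]{milnor}. Fix a chart $(-3,3)^n$ centered at $p_0$, and in it let $Q=[-1,1]^n$ and $B=\{|x|<1/2\}$. The next lemma shows that rapidly oscillating shears are cheap.

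\begin{lemma}\label{lem:shear}
Let $h$ be a smooth function that does not depend on $x_l$, with $\|h\|_{C^{s'}}\le H$ and $H\ge2$. There is $\Phi\in\Diff$ of invariant cost at most $C\log H$ such that $\Phi(x)=x+h(x)e_l$ whenever $x$ and $x+h(x)e_l$ both lie in $Q$. The same holds for the classical model on any fixed cube $[-R,R]^d$, with $s$ in place of $s'$.
\end{lemma}

\begin{proof}
Let $\chi$ be a fixed cutoff equal to $1$ on the cube. Put $Z=-\chi x_le_l$ and $t=\log H$, and define
\[
\Phi=e^{-tZ}\circ e^{\chi he_l/H}\circ e^{tZ}.
\]
On the points in question, the three maps divide $x_l$ by $H$, add $h/H$, and multiply by $H$. The trajectories stay in the cube. By Lemma~\ref{lem:flow}, the outer maps cost at most $C\log H$ and the middle map costs at most $C$.
\end{proof}

\begin{lemma}\label{lem:gather}
For every Borel probability measure $\nu$ on $\M$ and $0<\eta\le1/2$, there is $\Gamma\in\Diff$ of invariant cost at most $C\log(1/\eta)$ with $\nu(\Gamma^{-1}(B))>1-\eta$.
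\end{lemma}

\begin{proof}
At a critical point $p\ne p_0$, take Morse coordinates in which $f=f(p)-|u|^2+|v|^2$. Here $\dim u\ge1$. The field $(nu,-v)$ decreases $f$ and has divergence at least $1$ at $p$. Patch these fields with $-\nabla f$ by a partition of unity. We obtain a field $V$ with $Vf<0$ away from the critical points, and with $\operatorname{div}V\ge1/2$ on an open neighborhood $W$ of the critical points other than $p_0$.

Let $U\subset B$ be a nonempty open sublevel set of $f$. It is forward invariant. Outside $U\cup W$ we have $Vf\le-c$, so every trajectory spends a uniformly bounded total time there. Hence the Jacobian of $e^{tV}$ is at least $ce^{t/2}$ on $S_t=\{x:e^{tV}(x)\notin U\}$. Since $\M$ has finite volume, $\vol(S_t)\le Ce^{-t/2}$.

Let $V_l$ be the tangential part of $e_l$ for $1\le l\le d$, and put $\Phi_\tau=e^{\sum_l\tau_lV_l}$. Choose $\tau$ uniformly from a small fixed closed ball in $\R^d$. On this ball, $\tau\mapsto\Phi_\tau(x)$ is a submersion for every $x$. By compactness, $\Phi_\tau(x)$ has density at most $C$, uniformly in $x$. So the expectation of $\nu(\Phi_\tau^{-1}(S_t))$ is at most $Ce^{-t/2}$. This is less than $\eta$ for $t=C\log(1/\eta)$. Take $\Gamma=e^{tV}\circ\Phi_\tau$ for a suitable $\tau$, and apply Lemma~\ref{lem:flow}.
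\end{proof}

\begin{proposition}\label{prop:ensemble}
Let $0<\delta\le1/2$. Let $x_1,\dots,x_P$ and $y_1,\dots,y_P$ be points of $\M$ with $|x_i-x_j|\ge\delta$ and $|y_i-y_j|\ge\delta$ for $i\ne j$. There is $\Phi\in\Diff$ with $\Phi(x_j)=y_j$ for all $j$ and $\Cost^{\inv}(\Phi;\M)\le C\log(1/\delta)$.
\end{proposition}

The order is optimal. By Lemma~\ref{lem:basic}(a), pulling two points at distance $\delta$ a fixed distance apart already costs at least $c\log(1/\delta)-C$.

\begin{proof}
We have $P\le C\delta^{-n}$. Apply Lemma~\ref{lem:gather} to the empirical measure of all $2P$ points, with $\eta=1/(2P)$. The resulting $\Gamma$ costs at most $C\log(1/\delta)$, and all the points $p_j=\Gamma(x_j)$ and $q_j=\Gamma(y_j)$ lie in $B$. By Lemma~\ref{lem:basic}(a), each of these two families is $\delta^C$-separated.

Under a uniformly random rotation of $\R^n$, a given coordinate of a given unit vector is smaller than $t$ in absolute value with probability at most $Ct$. Take $t=c/P^2$ and a union bound over all pairs. After some rotation, the first coordinates of the $p_j$ are $\delta^C$-separated, and so are the second coordinates of the $q_j$. A rotation of $B$ is the flow of a cut-off linear field of bounded norm. It has bounded cost, and we absorb it into $\Gamma$.

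Bounded values at $\delta^C$-separated real numbers can be interpolated by a sum of disjoint bumps with $C^{s'}$ norm at most $\delta^{-C}$. Use one shear in direction $e_2$, with a profile depending on the first coordinate, to give each $p_j$ the second coordinate of $q_j$. Then for each $l\ne2$ use a shear in direction $e_l$, with a profile depending on the second coordinate, to correct the $l$th coordinate. All intermediate points lie in $Q$. By Lemma~\ref{lem:shear}, these $n$ shears cost at most $C\log(1/\delta)$. Finish by applying $\Gamma^{-1}$.
\end{proof}

\begin{proposition}\label{prop:l2}
Let $\Psi$ be $\Lambda$-regular and $0<\eta\le1/\Lambda$. There is $\Phi\in\Diff$ of invariant cost at most $C\log(1/\eta)$ with $\int|\Phi-\Psi|^2d\rho\le C\eta$.
\end{proposition}

\begin{proof}
We repeat the previous construction with small cubes in place of points. Apply Lemma~\ref{lem:gather} to the average of $\rho$ and its image under $\Psi$. The set $K_0$ of those $x\in K$ with $\Gamma(x),\Gamma(\Psi(x))\in B$ has mass at least $1-2\eta$. Put $\tilde\Psi=\Gamma\circ\Psi\circ\Gamma^{-1}$ on $\Gamma(K_0)$. For some $L=\eta^{-C}$, the maps $\Gamma^{-1}$ and $\tilde\Psi$ are $L$-Lipschitz in the chart, and the image of $\rho$ under $\Gamma$ has density at most $L$ on $Q$.

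Let $\ell=1/\lceil CL^2/\eta\rceil$. Divide $Q$ into cubes of side $\ell$, and shrink each about its center by the factor $1-\ell$. This discards mass at most $CL\ell\le C\eta$. For each shrunken cube $Q_j$ that meets $\Gamma(K_0)$, choose a point $q_j$ within distance $\ell$ of $\tilde\Psi(Q_j\cap\Gamma(K_0))$. There are at most $(2/\ell)^n$ cubes, so a greedy choice makes the second coordinates of the $q_j$ $\ell^{n+2}$-separated.

Contract $Q$ toward the origin by the factor $\kappa=\ell^{n+3}$, at cost $C\log(1/\ell)$. The cubes now have sides at most $\kappa\ell$ and gaps $\kappa\ell^2$. Apply a shear in direction $e_1$ that translates the different rows of cubes by $3\kappa,6\kappa,9\kappa,\dots$. The projections of the cubes to the first axis then have gaps at least $\kappa\ell^2$.

Now use the $n$ shears of Proposition~\ref{prop:ensemble}, with profiles that are constant on the projection of each cube. After the first of them, the projections to the second axis have gaps at least $\ell^{n+2}/2$. Together they translate the $j$th cube so that its center is $q_j$. All profiles have $C^{s'}$ norm at most $\ell^{-C}$, so the total cost is at most $C\log(1/\eta)$. Each $p\in Q_j\cap\Gamma(K_0)$ ends within $CL\ell$ of $\tilde\Psi(p)$. After applying $\Gamma^{-1}$, the error is at most $CL^2\ell\le C\eta$ outside a set of mass $C\eta$. On that set it is bounded by the diameter of $\M$.
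\end{proof}

The last proposition replaces the coordinates of $x$ by those of $\Psi(x)$, one at a time. It is a quantitative combination of Klee's trick \cite{klee} with Whitney's general position argument.

\begin{proposition}\label{prop:ambient}
If $d\ge2n+2$ and $\Psi$ is $\Lambda$-regular, then $\Cost^{\cl}(\Psi;K)\le C\log\Lambda$.
\end{proposition}

\begin{proof}
\emph{Secants.} Let $K'$ be the $1/(2\Lambda)$-neighborhood of $K$ in $\M$, and set
\[
\mathcal S=\Big\{\frac{(x-y,\ \Psi(x)-\Psi(y))}{|x-y|}:\ x,y\in K',\ x\ne y\Big\}\subset\R^d\times\R^d .
\]
We claim that for $0<\gamma<1$, the set $\mathcal S$ contains a $\gamma$-net of at most $\Lambda^C\gamma^{-2n}$ points. On pairs with $|x-y|\ge c/\Lambda$, the normalized secant is a $\Lambda^C$-Lipschitz function of $(x,y)\in\M^2$. Every other pair lies in one of at most $\Lambda^C$ coordinate balls on which the regularity bounds hold. In such a ball, with parametrization $\varphi$, write $y=\varphi(u)$ and $x=\varphi(u+tv)$ with $|v|=1$. The secant divided by $t$ equals
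\[
\int_0^1D(\varphi,\Psi\circ\varphi)(u+\tau tv)\,v\,d\tau .
\]
This is a $C\Lambda$-Lipschitz function of $(u,v,t)$, and its first $d$ components have norm at least $c$. So the normalized secant is a $\Lambda^C$-Lipschitz function on a bounded subset of $\R^n\times S^{n-1}\times\R$. Both parameter spaces have dimension $2n$, which proves the claim.

\emph{General position.} Form matrices $A_0$ and $A_1$ by adding to the identity independent entries, uniform in $[-1/(4d),1/(4d)]$. For $0\le l\le d$, let $F_l(x)$ consist of the first $l$ coordinates of $A_1\Psi(x)$ followed by the last $d-l$ coordinates of $A_0x$. For $l\ge1$, deleting the $l$th coordinate of $F_{l-1}$ or of $F_l$ gives the same map $G_l:K'\to\R^{d-1}$.

If $(\xi,\zeta)\in\mathcal S$ comes from $(x,y)$, then $(G_l(x)-G_l(y))/|x-y|$ has the components $(A_1\zeta)_i$ for $i<l$ and $(A_0\xi)_i$ for $i>l$. This vector is a $2$-Lipschitz function of $(\xi,\zeta)$. Its components are independent. They have densities at most $C\Lambda$, because $|\xi|=1$ and $|\zeta|\ge1/\Lambda$. The probability that it has norm at most $3\gamma$, for some $l$ and some point of the net, is therefore at most
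\[
d\,\Lambda^C\gamma^{-2n}(C\Lambda\gamma)^{d-1}\le\Lambda^{C}\gamma .
\]
Here we used $d-1\ge2n+1$. So for some $\gamma=\Lambda^{-C}$ we can fix $A_0,A_1$ such that
\begin{equation}\label{eq:embed}
|G_l(x)-G_l(y)|\ge\gamma|x-y|\qquad\text{for all }x,y\in K'\text{ and }1\le l\le d .
\end{equation}

\emph{Shears.} Put $u_l(x)=(A_1\Psi(x)-A_0x)_l$. We construct a smooth $h_l$ on $\R^{d-1}$ with $h_l\circ G_l=u_l$ on $K$ and $\|h_l\|_{C^s}\le\Lambda^C$.

Fix $x_0\in K$, and let $\pi$ be the orthogonal projection onto the range of $DG_l(x_0)$. By \eqref{eq:embed}, the least singular value of $DG_l(x_0)$ is at least $\gamma$. The derivatives of $G_l$ up to order $s$ are at most $C\Lambda$. By the inverse function theorem, $\pi\circ G_l$ is injective on a ball of radius $c\gamma/\Lambda$ about $x_0$. Its inverse $\vartheta$ is defined on a ball of radius $\eta=c\gamma^2/\Lambda$ about $\pi G_l(x_0)$ and has $C^s$ norm at most $\Lambda^C$. After decreasing the constant in $\eta$, \eqref{eq:embed} shows that $\vartheta(\pi G_l(x))=x$ for every $x\in K$ with $G_l(x)\in B_\eta(G_l(x_0))$. So $u_l\circ\vartheta\circ\pi$ has the required values on that ball.

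Take a partition of unity on $\R^{d-1}$ adapted to a grid of mesh $c\eta$. On each piece whose support meets $G_l(K)$, use one of these local functions, and on the others use zero. This gives $h_l$.

The shear in direction $e_l$ with profile $h_l$ carries $F_{l-1}(x)$ to $F_l(x)$ for every $x\in K$. All these points lie in a fixed cube, so the shear costs at most $C\log\Lambda$ by Lemma~\ref{lem:shear}. The matrices $A_0$ and $A_1^{-1}$ have bounded real logarithms, so by Lemma~\ref{lem:flow}(a) they have bounded cost on that cube. Applying $A_0$, then the $d$ shears, and then $A_1^{-1}$ gives $\Psi$ on $K$.
\end{proof}

\end{document}
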